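# The Secretary Problem with Extra Candidates: A Bulow–Klemperer Theorem for Optimal Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher who knows the distribution of $n$ i.i.d. candidates can maximize the expected value of her hire by dynamic programming. Without this knowledge she can be held to about a $1/e$ fraction of that value. We show that a constant factor more candidates makes up for the missing knowledge. One strategy, given $64n$ candidates and no information, matches optimal search over $n$ candidates for every distribution on $[0,\infty)$ with finite mean. Here matching allows a relative error that is exponentially small in $n$. Some error is unavoidable, and the factor cannot be less than $e$. With $O_\varepsilon(n)$ past observations, $(2+\varepsilon)n$ candidates suffice, and the factor $2$ is optimal for any number of observations. Under a monotone hazard rate condition this factor falls from $2$ to $1$. Strategies that only compare values need $(1-o(1))\,n\ln n$ candidates, even under that condition. For regular distributions, we also give a prior-independent online mechanism with $O(n)$ buyers that matches the revenue of optimal posted prices with $n$ buyers.

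## 1 Introduction

In the secretary problem, candidates are interviewed one at a time, and each must be hired or dismissed on the spot. The classical solution [6] is an *aspiration strategy*: watch for a while, remember the best value, and hire the first later candidate who beats it. Mahdian, McAfee and Pennock [13] studied such strategies when the values are i.i.d. from an unknown distribution and the goal is to maximize the expected value of the hire. They proved that a monotone hazard rate shortens the best exploration phase to at most $n/\ln n$ candidates. They also compared the resulting payoff numerically with *optimal search*, the dynamic program of a searcher who knows the distribution.

Later work has mostly measured the cost of ignorance as a loss in payoff. Correa, Dütting, Fischer and Schewior [5] showed that no strategy guarantees more than about a $1/e$ fraction of the expected maximum. With $O_\varepsilon(n)$ samples, Rubinstein, Wang and Weinberg [14] come within $\varepsilon$ of the fraction $0.745$ that optimal search guarantees on its worst distribution. First-order optimality is known for light tails [9] and for certain parametric families [12]. Jin, Kesselheim, Ma and Singla [11] learn optimal search from samples up to an additive error when the values are bounded.

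A small loss in payoff can still waste nearly the whole pool. For uniform values on $[0,1]$, the best aspiration strategy falls short of $1$ by about $1/\sqrt n$, and an informed searcher achieves this with about $2\sqrt n$ candidates. We therefore measure the cost of ignorance in candidates. How many does an uninformed searcher need in order to do *as well as* optimal search with $n$? For auctions, Bulow and Klemperer [4] answered the corresponding question: one extra bidder is worth at least as much as knowing a regular distribution.

Our main result is that a constant factor suffices for search, with no restriction on the shape of the distribution. A single strategy with $64n$ candidates earns at least a $1-e^{-n/480}$ fraction of optimal search with $n$. This follows from an inequality that has no error term and holds for non-identical distributions as well (Theorem 1). When past observations are available, we determine the optimal factor. It is $2$ in general and $1$ under the hazard rate condition (Theorems 2 and 4). For regular distributions we prove a revenue version, in which a linear number of extra buyers is necessary and sufficient (Theorems 3 and 4). These results allow an exponentially small relative error. At that precision, strategies based on comparisons alone, including aspiration strategies, need a factor of at least $(1-o(1))\ln n$.

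The closest earlier work is that of Brustle et al. [2, 3], who give extra candidates to an *informed* searcher and compare her with the expected maximum. They show that no factor suffices exactly, and that a relative error $\varepsilon$ requires a factor $\Theta(\log\log(1/\varepsilon))$. Our theorem therefore cannot be obtained by competing with the maximum, and we have to learn the dynamic program itself. Like Jin et al. [11], we run its recursion on samples and analyze it with a martingale. The new steps are to slow the recursion down and to measure everything as a shortfall from an aspiration level. This gives a multiplicative bound on the shortfall that holds for all distributions. One round of the ordinary aspiration strategy then pays for the remaining error.

## 2 The Model

All values are independent and non-negative, with finite means. A *strategy* sees the candidates in order and may accept one of them at the time it arrives. Its payoff is the accepted value, or zero if it accepts nobody. It may randomize, and it knows the number of candidates but nothing about their distributions. When we say so, it also receives *samples*, which are independent draws that cannot be hired.

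Suppose that the values have a common distribution $F$, and put $\varphi(x)=\mathbb E(X-x)^+$ for $X\sim F$. The value $V_n$ of optimal search over $n$ candidates satisfies
$$V_0=0,\qquad V_{n+1}=V_n+\varphi(V_n). \tag{1}$$
A sequence of strategies, indexed by $n$, *matches optimal search* on a class of distributions if there is a $c>0$ such that, for all large $n$, the expected payoff is at least $(1-e^{-cn})V_n$ for every $F$ in the class.

We also allow different distributions $F_1,\dots,F_m$. A *round* consists of one fresh draw from each of them, in this order. As in [14], we break ties by attaching an independent uniform tag to each value.

Two conditions on $F$ will appear. In both, $F$ has a density $f$ that is positive on an interval and zero elsewhere. The *monotone hazard rate condition* says that $f/(1-F)$ is non-decreasing on this interval. The weaker condition of *regularity* says that $qF^{-1}(1-q)$ is concave in $q\in(0,1)$.

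## 3 Main Result

**Theorem 1.** *(a) For every $m$ there is a strategy that uses four rounds and no samples and has the following property. For all $F_1,\dots,F_m$, its expected payoff is at least that of an optimal informed searcher who faces one round in which each candidate shows up independently with probability $1/15$.*

*(b) For every $n$ there is a strategy with $64n$ i.i.d. candidates and no samples whose expected payoff is at least $(1-e^{-n/480})V_n$ for every $F$.*

*Proof.* We describe the strategy with general parameters, which will be needed in Section 4. Fix integers $k,\beta\ge1$ and real numbers $\kappa\ge1$ and $r>2\kappa$. Define
$$\eta=1-\Big(1+\frac{2\kappa}{\beta}\Big)^{-1/r},\quad \alpha=\frac{2\kappa}{r(\beta+2\kappa)},\quad p=\alpha\beta,\quad K=\frac{(1-2\kappa/r)^{-1/\kappa}}{1-\eta}. \tag{2}$$
Note that $\eta,\alpha,p\in(0,1)$. The strategy has four steps.

1. Observe $k$ rounds, and let the aspiration level $y$ be the largest value seen.
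2. Observe $\beta$ more rounds. List their $T=\beta m$ values as $S_1,\dots,S_T$, with the $\beta$ draws from $F_m$ first, then those from $F_{m-1}$, and so on. Compute
$$b_0=0,\qquad b_t=b_{t-1}+\eta\big(\min(S_t,y)-b_{t-1}\big)^+ .$$
3. In the next round, the *aspiration round*, accept the first candidate who exceeds $y$, breaking ties by tags.
4. If nobody has been accepted, go on to the *final round*. Accept the first candidate $j$ whose value is at least $b_{\beta(m-j)}$.

We compare this strategy with the following *reference problem*. An informed searcher faces $T$ slots: first $\beta$ slots for $F_1$, then $\beta$ for $F_2$, and so on. Each slot independently contains a candidate with probability $\alpha$. Let $W$ be her optimal expected payoff. The *shortfall* of a payoff $x$ is $(y-x)^+$. Let $R(y)$ be the least expected shortfall she can achieve for a given $y$.

**Claim 1.** *Fix $y\ge0$, and run only steps 2 and 4. The expected shortfall is at most $KR(y)$. If $\beta=\kappa=1$, this remains true when the payoff is the accepted candidate's threshold rather than its value.*

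*Proof.* The case $y=0$ is trivial, so let $y>0$. Put $Z_t=(y-S_t)^+$ and $\theta_t=y-b_t$. Then
$$\theta_0=y,\qquad \theta_t=\theta_{t-1}-\eta(\theta_{t-1}-Z_t)^+ .$$
Backward induction in the reference problem gives $R(y)=c_T$, where
$$c_0=y,\qquad c_t=c_{t-1}-\alpha\,\mathbb E(c_{t-1}-Z_t)^+ .$$
Both sequences are positive and non-increasing.

We first show by induction that
$$\mathbb E\,\theta_t^{\,r}\le c_t^{\,r}. \tag{3}$$
We have $\theta_t^r=g_{Z_t}(\theta_{t-1}^r)$, where
$$g_z(u)=\min\big\{u,\ \big((1-\eta)u^{1/r}+\eta z\big)^r\big\}.$$
The second expression has derivative $(1-\eta)(1-\eta+\eta z u^{-1/r})^{r-1}$, so $g_z$ is increasing and concave. Put $D=(1-Z_t/c_{t-1})^+\in[0,1]$. Since $Z_t$ is independent of $\theta_{t-1}$, Jensen's inequality and the induction hypothesis give the first inequality in
$$\mathbb E\,\theta_t^r\le c_{t-1}^r\,\mathbb E(1-\eta D)^r\le c_{t-1}^r(1-r\alpha\,\mathbb ED)\le c_{t-1}^r(1-\alpha\,\mathbb ED)^r=c_t^r .$$
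The second uses convexity in $D$ and the identity $1-(1-\eta)^r=r\alpha$. The third is Bernoulli's inequality. This proves (3).

Inequality (3) says that the thresholds are high enough. We must also show that candidates are likely to meet them. Define
$$D_t=\Big(1-\frac{Z_t}{\theta_{t-1}}\Big)^+,\qquad d_t=\mathbb E[D_t\mid S_1,\dots,S_{t-1}],\qquad P_t=\exp\Big(-\frac1\beta\sum_{s=t+1}^Td_s\Big).$$
Thus $\theta_t=\theta_{t-1}(1-\eta D_t)$, and $P_0\le\dots\le P_T=1$. By convexity and (2),
$$\mathbb E\big[(1-\eta D_t)^{-r}\mid S_1,\dots,S_{t-1}\big]\le1+\frac{2\kappa}{\beta}d_t\le e^{2\kappa d_t/\beta}.$$
Hence $\theta_t^{-r}\exp(-\frac{2\kappa}\beta\sum_{s\le t}d_s)$ is a positive supermartingale. For every stopping time $\sigma\le T$, optional sampling gives
$$\mathbb E\big[(\theta_\sigma/\theta_T)^rP_\sigma^{2\kappa}\big]\le1. \tag{4}$$

For $0<x<y$, let $\sigma(x)$ be the first $t$ with $\theta_t\le x$, or $T$ if there is none. In either case $\theta_{\sigma(x)}\ge(1-\eta)x$. Put $\bar c=c_T/(1-\eta)$. The Cauchy–Schwarz inequality, (4) and (3) yield
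$$\mathbb E\,P_{\sigma(x)}^{\kappa}\le\Big(\mathbb E\big(\theta_T/\theta_{\sigma(x)}\big)^r\Big)^{1/2}\le(\bar c/x)^{r/2}.$$
Therefore the random variable $I=\int_0^y\kappa x^{\kappa-1}P_{\sigma(x)}^\kappa\,dx$ satisfies
$$\mathbb E I\le\int_0^\infty\kappa x^{\kappa-1}\min\{1,(\bar c/x)^{r/2}\}\,dx=\frac{\bar c^{\,\kappa}}{1-2\kappa/r}=\big(KR(y)\big)^\kappa. \tag{5}$$

Now condition on $S_1,\dots,S_T$. Let $a_i$ be the expected shortfall when $i$ candidates remain in the final round, so that $a_0=\theta_0$. For $i\ge1$ put $t=\beta(i-1)$. The next candidate has a shortfall $Z$ drawn from the common distribution of $Z_{t+1},\dots,Z_{t+\beta}$, and is accepted exactly when $Z\le\theta_t$. With $a=\max(a_{i-1},\theta_t)$,
$$a_i\le a\Big(1-\mathbb E\big[1-Z/a;\ Z\le\theta_t\big]\Big)\le a(1-d_{t+1})\le a\,P_t/P_{t+\beta}.$$
The last step uses $d_{t+1}\ge\dots\ge d_{t+\beta}$, which holds because $\theta$ is non-increasing. By induction, $a_m\le\max_t\theta_tP_t$. If $x<\theta_t$, then $\sigma(x)\ge t$ and so $P_{\sigma(x)}\ge P_t$. Thus $(\theta_tP_t)^\kappa\le I$ for every $t$. By (5), $\mathbb Ea_m\le(\mathbb EI)^{1/\kappa}\le KR(y)$.

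Finally, let $\beta=\kappa=1$, and let the payoff be the threshold. Its shortfall exceeds $x\in(0,y)$ only if every candidate with $\theta_t\le x$ is rejected. Given the samples, the candidate facing $\theta_t$ meets its threshold with probability at least $d_{t+1}$. The shortfall therefore exceeds $x$ with conditional probability at most $P_{\sigma(x)}$. Integrating over $x$ bounds its expectation by $\mathbb EI\le KR(y)$. ∎

The next claim shows that the aspiration round pays both for the factor $K$ and for the values above $y$, which the shortfall ignores.

**Claim 2.** *Let $\lambda=k/(k+1)$, and suppose that*
$$p+k(K-1)\le\lambda\qquad\text{and}\qquad(1-K\lambda)(k+1-p)^2\ge1. \tag{6}$$
*Then the expected payoff of the full strategy is at least $W$.*

*Proof.* Let $v(x)=\prod_jF_j(x)$, and let $G$ be the distribution function of the optimal payoff in the reference problem. That payoff is at most $x$ if no candidate exceeds $x$. Since $1-\alpha q\ge(1-q)^\alpha$ for $q\in[0,1]$, we have
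$$G(x)\ge v(x)^p,\qquad W=\int_0^\infty(1-G(x))\,dx,\qquad R(y)\le\int_0^yG(x)\,dx. \tag{7}$$

Condition on step 1. Let $u_j$ be the probability that a fresh draw from $F_j$ fails to exceed the aspiration level, and let $U=\prod_ju_j$. Because of the tags, $U$ is distributed as the maximum of $k$ independent uniform variables. The events $\{y>x\}$ and $\{U>v(x)\}$ agree almost surely.

For $x\ge y$ we have $u_j\le F_j(x)$. The aspiration round thus accepts a value above $x$ with probability
$$\sum_j(1-F_j(x))\prod_{i<j}u_i\ \ge\ U\sum_j\frac{1-F_j(x)}{F_j(x)}\ \ge\ U\ln\frac1{v(x)} .$$
Any value it accepts is at least $y$, and the final round is reached with probability $U$. By Claim 1 and (7), the conditional expected payoff is at least
$$\int_0^y\big(1-KUG(x)\big)\,dx+\int_y^\infty U\ln\frac1{v(x)}\,dx .$$
Taking expectations and subtracting $W$, we obtain the integral over $x\ge0$ of
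$$G\cdot\big(1-K\lambda+K\lambda v^{k+1}\big)+\lambda v^{k+1}\ln(1/v)-v^k. \tag{8}$$

We show that (8) is non-negative at every $x$. By (6), $K\lambda<1$, which settles the case $v=0$. Otherwise write $v=e^{-s}$ with $s\ge0$. Since $G\ge v^p$, the expression (8) is at least $v^{k+1}\psi(s)$, where
$$\psi(s)=(1-K\lambda)e^{(k+1-p)s}+K\lambda e^{-ps}+\lambda s-e^s .$$
We have $\psi(0)=0$ and $\psi'(0)=\lambda-p-k(K-1)\ge0$. The second condition in (6), together with $k+1-p\ge1$, gives $\psi''\ge0$ on $[0,\infty)$. Hence $\psi\ge0$ there. ∎

Now take $k=\beta=\kappa=1$ and $r=10$. Then $p=\alpha=1/15$ and $K=\frac54\cdot3^{1/10}<1.4$. The conditions (6) hold because $\frac1{15}+0.4<\frac12$ and $0.3\cdot(29/15)^2>1$. This proves (a).

For (b), take $m=16n$ and $F_j=F$. The number of candidates in the reference problem is binomial with mean $16n/15$, and is independent of their values. By the Chernoff bound it is less than $n$ with probability at most $e^{-n/480}$. Running optimal search for $n$ candidates on the first $n$ who show up gives $W\ge(1-e^{-n/480})V_n$. ∎

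The strategy inherits the performance of optimal search on each distribution separately. With $N$ candidates, it earns $\ln N-O(1)$ on the standard exponential distribution and $1-O(1/N)$ on the uniform distribution on $[0,1]$. If the largest possible value has positive probability, it comes exponentially close to that value.

## 4 Samples and the Hazard Rate Condition

Steps 1 and 2 hire nobody, so they can be run on past data. With enough data, each of the two remaining rounds needs only slightly more than $n$ candidates. Under the hazard rate condition, the aspiration round can be dropped.

**Theorem 2.** *Let $0<\varepsilon\le1$, and allow $O(n\varepsilon^{-3}\log(2/\varepsilon))$ samples.*

*(a) There is a strategy with at most $2(1+\varepsilon)n$ candidates that matches optimal search on all distributions.*

*(b) There is a strategy with at most $(1+\varepsilon)n$ candidates that matches optimal search on all distributions with a monotone hazard rate.*

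*Proof.* Let $n$ be large. Take $m=\lfloor(1+\varepsilon)n\rfloor$ and
$$k=\lceil36/\varepsilon\rceil,\qquad\kappa=\lceil2k^2\ln k\rceil,\qquad r=\frac{2\kappa k}{k-2},\qquad\beta=2\kappa k .$$
Steps 1 and 2 use $(k+\beta)m$ samples, which is within the stated bound. By (2),
$$p=\frac{k-2}{k+1},\qquad K=\Big(1+\frac1k\Big)^{1/r}\Big(\frac k2\Big)^{1/\kappa}\le k^{1/\kappa}\le1+\frac1{k^2}.$$
Put $n'=\lceil(1+\varepsilon/2)n\rceil\le m$. The reference problem has on average $pm\ge(1+5\varepsilon/6)n-1$ candidates. It therefore has fewer than $n'$ with probability $\delta=e^{-\Omega(\varepsilon^2n)}$.

The first condition in (6) follows from $1/k\le2/(k+1)$. The left side of the second is at least $k(k-1)/(k+1)\ge1$. By Claim 2, the full strategy earns at least $W\ge(1-\delta)V_n$. This proves (a).

For (b), omit step 3. Let $M_i$ be the expected maximum of $i$ draws, and put $s=km$ and $V'=V_{n'}$. Then $\mathbb Ey=M_s$ and $\mathbb E\varphi(y)=M_{s+1}-M_s$. Let $X^*$ be the payoff of optimal search for $n'$ candidates, run on the first $n'$ candidates of the reference problem. For fixed $y$,
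$$R(y)\le y-\mathbb EX^*+\mathbb E(X^*-y)^+\le y-(1-\delta)V'+n'\varphi(y).$$
By Claim 1 the expected payoff is at least $\mathbb E[y-KR(y)]$, and hence at least
$$V'-K\delta V'-(K-1)(M_s-V')-Kn'(M_{s+1}-M_s). \tag{9}$$

For every $i$ we have $M_i-V'\le i\varphi(V')$. To bound the last term of (9), write, for $i\ge2$,
$$i(M_i-M_{i-1})=\int_0^1iz^{i-1}\,(1-z)(F^{-1})'(z)\,dz .$$
As observed in [13], the hazard rate condition makes $(1-z)(F^{-1})'(z)$ non-increasing. The integral is the mean of this function at the maximum of $i$ uniform variables, so it is non-increasing in $i$. Since $s\ge2n'$ and $\sum_{i=n'+1}^{2n'}1/i\ge1/2$,
$$\tfrac12(s+1)(M_{s+1}-M_s)\le M_{2n'}-M_{n'}\le M_{2n'}-V'\le2n'\varphi(V').$$
The last two losses in (9) therefore add up to at most
$$\Big(\frac mk+\frac{8m}k\Big)\varphi(V')\le(n'-n)\varphi(V')\le V'-V_n,$$
where the final inequality follows from (1). Equation (1) also shows that $V_i$ is concave in $i$, so $V'\le2V_n$. Thus (9) is at least $(1-4\delta)V_n$. ∎

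## 5 Revenue

Now let the candidates be buyers of a single item. Each buyer is offered a price, and the first whose value is at least that price buys. Let $\mathrm{Rev}_n$ be the supremum of the expected revenue from $n$ buyers when the seller knows $F$.

A *prior-independent mechanism* does not know $F$. As in online auctions [10], buyers report their values. Each buyer's price, which may be infinite, depends only on earlier reports, so truthful reporting is a dominant strategy. This differs from the model of [1], where the seller observes only refusals. Matching is defined as before, with $\mathrm{Rev}_n$ in place of $V_n$.

**Theorem 3.** *For every $n$ there is a prior-independent mechanism with $527n$ i.i.d. buyers and no samples whose expected revenue is at least $(1-e^{-n/480})\mathrm{Rev}_n$ for every regular $F$.*

*Proof.* Observe $s=45n$ buyers, and let $y$ be the third highest of their values. Run step 2 with $m=16n$, $\beta=\kappa=1$ and $r=10$. Offer the price $y$ to the next $\ell=450n$ buyers. Then run the final round with its thresholds as prices.

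Fix any informed pricing policy for the reference problem, which has on average $N=16n/15$ buyers. As in Theorem 1(b), it suffices to earn at least as much as this policy. Let $G$ be the distribution function of its revenue, and put $\Gamma(x)=\int_0^xG$. A buyer pays at most her value. Hence $R\le\Gamma$ and, with $q=1-F(x)$,
$$G(x)\ge(1-q/15)^m\ge\max\{(1-q)^N,\ 1-Nq\}. \tag{10}$$

For $t>1$, let $h(t)=F^{-1}(1-1/t)$ be the price that sells with probability $1/t$. This function is the perspective of $qF^{-1}(1-q)$, so it is concave by regularity. Put $y_0=h(5N)$ and $\Gamma_0=\Gamma(y_0)$, and let $w$ be the right derivative of $h$ at $5N$. By (10),
$$\Gamma_0\ge\int_N^{5N}(1-N/t)h'(t)\,dt\ge(4-\ln5)Nw\ge2Nw .$$
Concavity also gives $(h(t)-y_0)^+\le wt$. The expected excess of the informed policy's revenue over $y_0$ is thus at most $Nw$. Its expected revenue is consequently at most
$$y_0-\Gamma_0+Nw\le y_0-\Gamma_0/2. \tag{11}$$

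Put $Q=1-F(y)$. Then $\Gamma(y)\le\Gamma_0+(y-y_0)^+\le\Gamma_0+w/Q$. By the second part of Claim 1 and $K\le2$, our expected revenue given $y$ is at least
$$y-2(1-Q)^\ell\,\Gamma(y)\ \ge\ y_0-(y_0-y)^+-\Gamma_0\,e^{-\ell Q}\Big(2+\frac1{NQ}\Big). \tag{12}$$
The density of $Q$ at $q$ is at most $s^3q^2/2$. The last loss in (12) therefore has expectation at most
$$\Gamma_0\Big(\frac{2s^3}{\ell^3}+\frac{s^3}{2N\ell^2}\Big)\le\frac{\Gamma_0}4 .$$
For the other loss, divide the first $s$ buyers into three equal groups. If $y\le x$, some group has no value above $x$. For $x\le y_0$ we have $q=1-F(x)\ge1/(5N)$, and so
$$\Pr(y\le x)\le3(1-q)^{15n}\le3e^{-(15n-N)/(5N)}G(x)\le G(x)/4 .$$
Integrating gives $\mathbb E(y_0-y)^+\le\Gamma_0/4$. Our expected revenue is thus at least $y_0-\Gamma_0/2$, and (11) completes the proof. ∎

## 6 Lower Bounds

A strategy is *comparison-based* if it uses only the relative order of the samples and candidates it has seen.

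**Theorem 4.** *Consider i.i.d. values.*

*(a) Without samples, matching optimal search on all distributions requires at least $(e-o(1))n$ candidates.*

*(b) With any finite number of samples, it requires at least $(2-o(1))n$ candidates.*

*(c) There is a $\gamma>0$ such that, without samples, $(1+\gamma)n$ candidates do not suffice to match optimal search on uniform distributions. The same holds for revenue.*

*(d) With any finite number of samples, a comparison-based strategy needs at least $(1-o(1))\,n\ln n$ candidates to match optimal search on distributions with a monotone hazard rate.*

*(e) If $n\ge2$, no strategy with finitely many candidates and samples earns at least $V_n$ for every $F$.*

Part (a) is implicit in [5]. We give a short proof using the Pareto prior discussed by Ferguson [7]. The exponential loss used in (d) is related to the infinite-risk rank problems of [8] and to the lower bound in [3].

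*Proof.* Throughout, $m$ is the number of candidates. We may increase $m$, since a strategy can ignore the extra ones.

(a) Draw $\vartheta$ from the Pareto distribution of index $L+1$ on $[1,\infty)$. Let the values be $Y_i^L$, with $Y_i$ uniform on $[0,\vartheta]$. After $t$ observations, the posterior is Pareto of index $g=L+1+t$ on $[H,\infty)$, where $H=\max(1,Y_1,\dots,Y_t)$. By scaling, the optimal Bayesian continuation value is $u_tH^L$ for constants $u_t$, with $u_m=0$.

The next observation $Y$ satisfies $\Pr(Y>zH)=z^{-g}/(g+1)$ for $z\ge1$, so $\mathbb E[(Y/H)^L;Y>H]\le1/(t+1)$. Conditional on $Y\le H$, it is uniform on $[0,H]$. Therefore
$$u_t\le u_{t+1}+\frac{\max(1,u_{t+1})}{t+1}+\frac1{L+1}.$$
Fix $m$, and put $\bar u_t=\limsup_{L\to\infty}u_t$. For $t\ge\lceil m/e\rceil$, backward induction gives $\bar u_t\le\sum_{i=t+1}^m1/i\le1$. Each earlier step multiplies $\max(1,\bar u)$ by at most $(t+2)/(t+1)$. Hence $\bar u_0\le m/e+2$.

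An informed searcher can accept the first value above $\vartheta^L/L$. As $L\to\infty$, this earns $(n-o(1))\vartheta^L/(L+1)$, and $\mathbb E\vartheta^L=L+1$. Matching therefore requires $m/e+2\ge(1-o(1))n$.

(b) Suppose that $m=\lfloor(2-\varepsilon)n\rfloor$ candidates suffice for infinitely many $n$, where $0<\varepsilon<1$. Let $F_0$ give the value $1$ with probability $a/n$ and $0$ otherwise, for a large constant $a$. Let $\tau\le m$ be the number of candidates the strategy interviews.

Modify $F_0$ by replacing each value, with probability $\delta$, by $A/\delta$. As $\delta\to0$, the law of all the observations converges in total variation to their law under $F_0$. In this limit the strategy earns at most $1+A\,\mathbb E_{F_0}\tau$, while optimal search earns at least $An$. Letting $A\to\infty$ shows that
$$\mathbb E_{F_0}\tau\ge(1-o(1))n. \tag{13}$$

Put $t=\lfloor(1-\varepsilon/2)n\rfloor$. Under $F_0$, the payoff is zero with probability at least $\Pr(\tau>t)(1-a/n)^{m-t}$. Matching bounds this probability by $(1-a/n)^n+o(1)$. Hence $\Pr(\tau>t)\le e^{-a\varepsilon/2}+o(1)$, and
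$$\mathbb E_{F_0}\tau\le\big(1-\varepsilon/2+2e^{-a\varepsilon/2}+o(1)\big)n.$$
For large $a$ this contradicts (13).

(c) Let $B_j$ be the informed optimum with $j$ candidates uniform on $[0,1]$. Then $B_{j+1}=B_j+(1-B_j)^2/b$, where $b=2$ for value and $b=4$ for revenue. Thus $1-B_j\sim b/j$. Suppose that $m=\lfloor(1+\gamma)n\rfloor$ candidates suffice, with $\gamma\le1/4$ and $n$ large.

Let $\rho$ be the probability of accepting one of the first $\lfloor m/2\rfloor$ candidates when the values are uniform on $[0,1-10/n]$. Matching on this distribution requires $\rho+(1-\rho)B_{\lceil m/2\rceil}\ge B_n-o(1/n)$. Hence $\rho\ge1/3$.

Now let the values be uniform on $[0,1]$. With probability at least $e^{-10}$, the first $\lfloor m/2\rfloor$ of them lie in $[0,1-10/n]$, and they are then uniform on that interval. So with probability at least $e^{-10}/3$, the strategy accepts a payoff of at most $1-10/n$ when the informed continuation value is at least $B_{\lceil m/2\rceil}\ge1-9/n$. Summing the losses in Bellman's equation bounds its expected payoff by
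$$B_m-\frac{e^{-10}}{3n}\le B_n+\frac{4\gamma-e^{-10}/3+o(1)}{n}.$$
This is a contradiction if $\gamma<e^{-10}/12$.

(d) Let $Q=1-F(X)$ for the accepted value $X$, with $Q=1$ if nobody is accepted. For a comparison-based strategy, $Q$ has the same law under every continuous $F$. Suppose that the strategy matches with constant $c$. We may take $c\in(0,1)$ as small as we wish.

For $0<q\le c$ and $0<\zeta<1$, consider
$$F^{-1}(z)=(1-\zeta)\min\{1,z/(1-q)\}+\zeta z .$$
This distribution has a non-decreasing density on its support, and hence a monotone hazard rate. Also $V_n\ge(1-\zeta)(1-e^{-nq})$. Letting $\zeta\to0$ in the matching guarantee gives $\mathbb E(Q-q)^+\le2e^{-nq}$. By Markov's inequality, $\Pr(nQ>s)\le2ne^{1-s}$ for $0\le s\le cn$. Integration gives
$$\mathbb E\,e^{n\min(Q,c)}\le7n^2. \tag{14}$$

Let $e^{\ell_j}$ be the least value of this expectation for a searcher who has $j$ candidates and sees their quantiles. Samples are of no use to her. We have $\ell_0=cn$ and $0\le\ell_j\le cn$. A fresh candidate has loss at least $e^{\ell_j}$ with probability $1-\ell_j/n$, so
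$$\ell_{j+1}\ge\ell_j+\ln(1-\ell_j/n)\ge\ell_j\Big(1-\frac1{(1-c)n}\Big).$$
By (14), $\ell_m\le\ln(7n^2)$. It follows that $m\ge(1-c-o(1))\,n\ln n$, and $c$ was arbitrarily small.

(e) Count the samples among the $m$ candidates, which only helps the strategy. For a small $\zeta>0$, put $w_0=0$ and $w_i=\zeta^{m+1-i}$ for $1\le i\le m+1$. Let $y_i=1-w_i$. On the input $y_1,\dots,y_m$, some payoff $y_i$ with $1\le i\le m+1$ has probability at least $1/(m+1)$. Here $y_{m+1}=0$ corresponds to accepting nobody.

Put $\rho=(2m+2)^{-m}/(m+1)$ and $\delta=\rho/2$. Let $F$ place mass $\delta$ on $y_i$ and spread the rest evenly over $y_0,\dots,y_{i-1}$. The strategy falls short of $1$ by at least $\rho\delta w_i$ in expectation. An informed searcher with two candidates falls short by at most $w_{i-1}+\delta^2w_i\le(\zeta+\delta^2)w_i$. This is smaller if $\zeta<\rho^2/4$. ∎

The proofs of (a) and (b) apply even if matching is relaxed to a ratio of $1-o(1)$. Parts (c) and (d) use the finer precision in our definition. Table 1 collects the bounds.

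| Setting | No samples | With samples |
|---|---|---|
| All distributions | between $(e-o(1))n$ and $64n$ | $(2+\varepsilon)n$ suffice, $(2-\varepsilon)n$ do not |
| Monotone hazard rate | between $(1+\gamma)n$ and $64n$ | $(1+\varepsilon)n$ suffice |
| Monotone hazard rate, comparisons only | at least $(1-o(1))\,n\ln n$ | at least $(1-o(1))\,n\ln n$ |
| Revenue, regular distributions | between $(1+\gamma)n$ and $527n$ | at most $527n$ |

**Table 1.** Candidates needed to match the informed optimum with $n$ candidates, up to an exponentially small relative error.

We have not optimized the constants $64$ and $527$, and the exact factors without samples remain open. With samples, the proof of Theorem 4(b) explains the factor $2$. No amount of data rules out a rare outstanding candidate, so the searcher must spend $n$ interviews waiting for one and still keep $n$ for securing an ordinary hire. Under the hazard rate condition the observed values limit the unobserved tail, and the first of these two periods is no longer needed.
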